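# When are modiles quantiles? A classification and two sharp tail thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modile of Yu, Jiang and Ng minimises an asymmetric 0-1 loss that vanishes on a fixed window. This paper finds all continuous distributions whose quantile is a modile at every level. It does the same for expectiles and for $L_p$-quantiles, given a finite $(p-1)$th moment.

For a symmetric window $[-\delta,\delta]$, there is exactly one such distribution for each mean and each atomless law of the variable modulo $2\delta$. Its tails are at most $\exp(-c\phi^{|x|/\delta})$, where $\phi$ is the golden ratio, and this order is attained. For an asymmetric window, no solution has a strictly increasing distribution function.

We also determine how light the tail of a continuous distribution must be for its high modiles to be no larger than its quantiles or expectiles. For a symmetric window the tail must be at most $\exp(-c\psi^{x/\delta})$, where $\psi^3=\psi^2+1$. If the modile is continuous in the level, $\phi$ replaces $\psi$. Both bounds are attained up to the constant $c$. Finally, a simple recursion converges to the quantile solutions that have full support.

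## 1. Introduction

Quantiles (Koenker and Bassett, 1978) and expectiles (Newey and Powell, 1987) are standard measures of tail risk. They are the cases $p=1$ and $p=2$ of the $L_p$-quantiles of Chen (1996).

Throughout, $p\ge1$, and $Y$ has a continuous distribution function $F=1-\bar F$ with $E|Y|^{p-1}<\infty$. With the convention $x_+^0=I(x>0)$, put
$$A(x)=E(x-Y)_+^{p-1},\qquad B(x)=E(Y-x)_+^{p-1},\qquad T=\frac{A}{A+B},\qquad \rho=\frac BA .$$
The function $T$ is continuous and non-decreasing from 0 to 1. The $\tau$th $L_p$-quantiles are the solutions of $T(x)=\tau$, that is, of
$$\rho(x)=\frac{1-\tau}{\tau}. \tag{1.1}$$

Koenker (1992, 1993) asked when expectiles and quantiles agree at every level, and found a rescaled Student distribution with two degrees of freedom. Extensions are due to Abdous and Rémillard (1995), Zou (2014) and Bernardi et al. (2016). The last paper shows that quantiles equal $L_p$-quantiles for the Student distribution with an integer number $p$ of degrees of freedom. Bellini et al. (2014) showed that, for Pareto-like tails, the order of high expectiles and quantiles reverses at tail index 2.

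Yu et al. (2023) added an $L_0$ member to this family, extending the mode estimated by Chernoff (1964). For fixed $h_1,h_2>0$, a $\tau$th *modile* is a minimiser over $\theta\in\mathbb R$ of
$$R_\tau(\theta)=\tau\bar F(\theta+h_2)+(1-\tau)F(\theta-h_1). \tag{1.2}$$
This is their definition (2.2). If $Y$ has a positive continuous density $f$, a modile $\nu$ satisfies
$$\frac{f(\nu+h_2)}{f(\nu-h_1)}=\frac{1-\tau}{\tau}. \tag{1.3}$$
They construct, for one prescribed level, a density whose modile, quantile and expectile agree. That density changes with the level. They also argue that modiles are more *conservative* than the other two measures, meaning less extreme.

This paper asks whether a single distribution can make its modiles equal its quantiles, or its expectiles, at all levels. Koenker's question reduces to an ordinary differential equation. Equating (1.1) and (1.3) gives instead a nonlinear equation with both an advance and a delay. We show that its solutions form an infinite-dimensional family, and we parametrise the family completely. The same analysis shows when modiles can be conservative. We know of no earlier work on the first question, and of none on the second beyond Yu et al. (2023).

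Several of our tools are borrowed. The comparison arguments adapt the theory of monotone conservative schemes and their travelling waves (Jennings, 1974; Crandall and Tartar, 1980; Osher and Ralston, 1982). Addario-Berry et al. (2021) use such schemes for distributional recursions, and Stolyar (2022) studies waves of particles with rank-dependent jumps. Doubly exponential tails driven by a Fibonacci recursion also occur in load balancing (Vöcking, 2003).

Section 2 gives the classification and the tails of the solutions. Section 3 gives the thresholds for conservativeness, Section 4 an algorithm, and Section 5 examples. Section 6 lists open points, and the proofs are in the Appendix.

## 2. Coincident distributions and their basic properties

Write $h=h_1+h_2$ and $\delta=h/2$. The letters $c,C$ denote positive constants that may depend on $F,p,h_1,h_2$ and may change from line to line.

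Call $F$ **$p$-coincident** if, for every $\tau\in(0,1)$, every $\tau$th $L_p$-quantile is a $\tau$th modile.

**Lemma 1.** *$F$ is $p$-coincident if and only if, as measures on $\mathbb R$,*
$$A(x)\,dF(x+h_2)=B(x)\,dF(x-h_1). \tag{2.1}$$
*If $F$ is also strictly increasing, the modile and the $L_p$-quantile are unique and equal at every level.*

The **residue** of $F$ is the law of $Y$ modulo $h$. It is an atomless probability measure on the circle $\mathbb R/h\mathbb Z$.

**Theorem 1.**

*(i) Let $h_1=h_2=\delta$. Every $p$-coincident distribution has finite moments of all orders. For each atomless probability measure $\kappa$ on $\mathbb R/2\delta\mathbb Z$ and each $m\in\mathbb R$, there is exactly one $p$-coincident distribution $F_{\kappa,m}$ with residue $\kappa$ and mean $m$. It increases stochastically with $m$. If $\kappa$ has full support, $F_{\kappa,m}$ is strictly increasing and has a positive continuous density with respect to the periodic extension of $\kappa$.*

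*(ii) Let $h_1\ne h_2$, and put $H(t)=E(Y'-Y-t)_+^{p-1}$, where $Y'$ is an independent copy of $Y$. Then $F$ is $p$-coincident if and only if it is $p$-coincident for the window $(\delta,\delta)$ and $H(h_1)=H(h_2)$. If $p>1$, or if the support is an interval, this happens exactly when the support has diameter at most $\min(h_1,h_2)$.*

Let $\phi=(1+\sqrt5)/2$.

**Theorem 2.** *Let $h_1=h_2=\delta$ and $F=F_{\kappa,m}$. The following statements hold for the upper tail, and likewise for the lower tail.*

*(i) $\bar F(x)\le\exp(-c\phi^{x/\delta})$ for all large $x$.*

*(ii) If $\kappa$ has full support, then $x^{-1}\log\log\{1/\bar F(x)\}\to\delta^{-1}\log\phi$ as $x\to\infty$.*

*(iii) If $\kappa$ has a density bounded away from zero, then $\bar F(x)\ge\exp(-C\phi^{x/\delta})$ for all large $x$.*

**Remark 1.** The uniform residue singles out a counterpart of Koenker's distribution. For $p=1$ and $m=0$, it has a positive continuous density with
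$$F(x)f(x+\delta)=\bar F(x)f(x-\delta),\qquad \sum_{k\in\mathbb Z}f(x+2k\delta)=\frac1{2\delta}.$$
By uniqueness this density is symmetric, and the other values of $m$ give its translates.

**Remark 2.** No strictly increasing $F$ has equal modiles, quantiles and expectiles at all levels. Take $A,B$ with $p=2$. Equality of quantiles and expectiles gives $(AB)'=FB-\bar FA=0$. But $AB$ is positive, and it tends to zero by Theorems 1(ii) and 2(i).

## 3. Tail thresholds for conservative modiles

Call $F$ **$p$-conservative** if, for all $\tau$ close enough to 1, a $\tau$th modile exists and every such modile $\nu$ has $T(\nu)\le\tau$. Thus high modiles do not exceed the largest $L_p$-quantile of the same level. In this case there is a largest $\tau$th modile, denoted by $\nu_\tau$.

For $g>0$, let $\lambda(g)$ be the positive root of
$$e^{\lambda h_2}=1+e^{-\lambda g}. \tag{3.1}$$
When $h_1=h_2=\delta$, we have $e^{\lambda(h_1)\delta}=\phi\approx1.618$ and $e^{\lambda(h)\delta}=\psi\approx1.466$. Here $\psi$ is the supergolden ratio, the real root of $\psi^3=\psi^2+1$.

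**Theorem 3.**

*(i) If $F$ is $p$-conservative, then $\bar F(x)\le\exp(-ce^{\lambda(h)x})$ for all large $x$.*

*(ii) If moreover $\tau\mapsto\nu_\tau$ is continuous near 1, then $\bar F(x)\le\exp(-ce^{\lambda(h_1)x})$ for all large $x$.*

*(iii) The bound in (ii) is attained for all $p,h_1,h_2$. The bound in (i) is attained for all $p$ when $h_1=h_2$. That is, in each case some distribution with a density satisfies the hypotheses and also the reverse inequality, with another constant in place of $c$.*

For a symmetric window, the two critical tails are therefore
$$\exp(-c\psi^{x/\delta})\quad\text{and}\quad\exp(-c\phi^{x/\delta}),$$
whatever the value of $p$. A jump in the modile can be as long as $h_2$, and the gap between the two thresholds comes from such jumps.

**Remark 3.** Theorem 3 excludes the normal, Laplace, gamma and all Pareto-like distributions. For each of these there are levels arbitrarily close to 1 at which a modile either fails to exist or exceeds the quantile. The same holds for the expectile when the mean is finite. So the conclusion of Section 3 of Yu et al. (2023) does not hold for the minimiser of (1.2).

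## 4. Algorithm and its asymptotic property

Let $p=1$ and $h_1=h_2=\delta$. Starting from $Y_0$, define
$$Y_{n+1}=Y_n+2\delta\,\operatorname{sign}(Y_n'-Y_n)\,I(|Y_n'-Y_n|>\delta), \tag{4.1}$$
where $Y_n'$ is an independent copy of $Y_n$. A point moves one window length towards a random partner whenever the partner lies outside its window. The recursion preserves the residue and the mean.

**Theorem 4.** *Suppose that $Y_0$ has a continuous distribution with finite mean $m$, and that its residue $\kappa$ has full support. Then the law of $Y_n$ converges in total variation to the $1$-coincident distribution $F_{\kappa,m}$.*

In particular, a uniform start on $[-\delta,\delta]$ leads to the distribution of Remark 1.

## 5. Examples

Since $R_\tau(+\infty)=1-\tau$, every $\tau$th modile $\nu$ satisfies
$$\tau\bar F(\nu+h_2)\le(1-\tau)\bar F(\nu-h_1). \tag{5.1}$$

(1) *Pareto.* Let $\bar F(x)=x^{-\alpha}$ for $x\ge1$. Then $\bar F(x+h)/\bar F(x)\ge(1+h)^{-\alpha}$ for all real $x$. By (5.1), there is no modile once $\tau/(1-\tau)>(1+h)^\alpha$.

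(2) *Normal.* For $Y\sim N(0,1)$ and $h_1=h_2=1$, the modile is $\frac12\log\{\tau/(1-\tau)\}$. The comparison in Yu et al. (2023) stops at $\tau=0.9$. The order reverses further out:

| $\tau$ | 0.9 | 0.99 | 0.995 | 0.999 |
|---|---|---|---|---|
| modile | 1.099 | 2.298 | 2.647 | 3.453 |
| quantile | 1.282 | 2.326 | 2.576 | 3.090 |

(3) *Log-gamma.* Let $Y=\lambda^{-1}\log G$, where $G$ is a standard gamma variable with shape $k>p$. Then $F$ is $p$-conservative if and only if $\lambda\ge\lambda(h_1)$. This is shown in the proof of Theorem 3(iii).

## 6. Discussion

Modiles can agree with quantiles or expectiles at all levels, but only for distributions whose tails are at least doubly exponentially light. Conservativeness requires tails of the same kind. The cause is the fixed window, which ties the modile to the decay of the tail over a fixed distance.

Some points remain open. We have not treated distributions with atoms. For $h_1\ne h_2$, we have not determined the best exponent in Theorem 3(i). We also know no closed form for the density of Remark 1, and no rate of convergence in Theorem 4.

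## Appendix A. Proofs of the main results

Replacing $(Y,h_1,h_2,\tau)$ by $(-Y,h_2,h_1,1-\tau)$ exchanges the two tails.

Let $\alpha$ and $\beta$ be the laws of $Y-h_2$ and $Y+h_1$, and let $M=\alpha+\beta$. For $x<y$,
$$R_\tau(y)-R_\tau(x)=\beta(x,y]-\tau M(x,y]. \tag{A.1}$$

### Proof of Lemma 1

Equation (2.1) says that $d\beta=T\,dM$. If it holds, then $R_\tau(y)-R_\tau(x)=\int_x^y(T-\tau)\,dM$. So every solution of $T=\tau$ is a global minimiser. If $F$ is strictly increasing, so is $T$, and $M$ has full support. The minimiser is then unique.

Conversely, let $F$ be $p$-coincident, and take $x<y$ in $\{0<T<1\}$. Optimality of $x$ at level $T(x)$ and of $y$ at level $T(y)$ gives
$$T(x)M(x,y]\le\beta(x,y]\le T(y)M(x,y].$$
Summing over fine partitions gives $d\beta=T\,dM$ on $\{0<T<1\}$. On $\{T=1\}$ both $B$ and $\alpha$ vanish. On $\{T=0\}$ both $A$ and $\beta$ vanish. So (2.1) holds everywhere. ∎

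Equivalently, (2.1) says that for all bounded Borel $\chi$,
$$E\{\chi(Y)A(Y-h_2)\}=E\{\chi(Y+h)B(Y+h_1)\}. \tag{A.2}$$

**Lemma 2.** *Let $g>0$. If $\bar F(x+h_2)\le\rho(x)\bar F(x-g)$ for all large $x$, then $\bar F(x)\le\exp(-ce^{\lambda(g)x})$ for all large $x$.*

*Proof.* We may assume $\bar F>0$ everywhere. Since $\rho\to0$, we have $\bar F(x+h_2+g)\le\bar F(x)/2$ for large $x$. Summing over intervals of length $h_2+g$ gives $B\le C\bar F$. Hence $\rho\le C\bar F$ for large $x$, with $C\ge1$.

The function $L=-\log(C\bar F)$ therefore satisfies
$$L(x+h_2)\ge L(x)+L(x-g),\qquad x\ge x_0,$$
and we may take $x_0$ with $L(x_0-g)\ge1$. Choose $c$ such that $L(x)\ge ce^{\lambda(g)x}$ on $[x_0-g,x_0+h_2]$. By (3.1), this inequality extends by induction in steps of length $h_2$. ∎

If $F$ is $p$-coincident and $A(x)>0$, then (2.1) gives
$$\bar F(x+h_2)=\int_x^\infty\rho(z)\,dF(z-h_1)\le\rho(x)\bar F(x-h_1).$$
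Lemma 2 now proves Theorem 2(i) and the finiteness of moments in Theorem 1(i).

### Proof of Theorem 1(i)

Rescale so that $\delta=1$. Put $D=Y'-Y$. Then (A.2) reads
$$E\{(D-1)_+^{p-1}\chi(Y')\}=E\{(D-1)_+^{p-1}\chi(Y+2)\}. \tag{A.3}$$

**Step 1: existence on a bounded interval.** For $N\ge|m|+4$, let $\mathcal C_N$ be the set of laws on $[-N,N]$ with residue $\kappa$ and mean $m$. It is convex and weakly compact, and its members are atomless. It is non-empty: place $\kappa$ on each of two suitable adjacent intervals $[2j,2j+2)$, $[2j+2,2j+4)$, and mix.

Put
$$c_N=(D-1)_+^{p-1}I(Y+2\le N,\ Y'-2\ge-N),\qquad \varepsilon=\tfrac12(2N)^{1-p}.$$
For $Y,Y'$ independent with law $\mu\in\mathcal C_N$, define $\Phi\mu$ by
$$\int g\,d\Phi\mu=Eg(Y)+\varepsilon E\big[c_N\{g(Y+2)-g(Y)+g(Y'-2)-g(Y')\}\big].$$
Since $2\varepsilon c_N\le1$, this is a probability measure on $[-N,N]$. Periodic and linear $g$ show that it lies in $\mathcal C_N$.

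The map $\Phi$ is weakly continuous, because $c_N$ is bounded and is continuous off three lines, which are null for $\mu\otimes\mu$. By the Schauder–Tychonoff theorem, $\Phi$ has a fixed point $\mu_N$.

Given a bounded Borel $\chi$ on $[-N,N]$, extend it by zero and take $g(y)=\sum_{k\ge0}\chi(y-2k)$. Under $\mu_N$ we obtain
$$E\{c_N\chi(Y')\}=E\{c_N\chi(Y+2)\}. \tag{A.4}$$

**Step 2: removing the truncation.** Constants in this step do not depend on $N$. The choice $\chi(y)=y$ gives $E\{c_N(D-2)\}=0$. When $D\ge2$, the indicator in $c_N$ equals 1. When $D<2$, we have $c_N(2-D)\le1$. Hence
$$E\{(D-1)_+^{p-1}(D-2)_+\}\le1 .$$
By symmetry $E|D|^p\le C$, and by Jensen's inequality $E|Y-m|^p\le C$. So for large $x$, uniformly in $N$, we have $B(x)\le C/x$ and $F(x)\ge1/2$.

Next take $\chi(y)=I(y>x+2)$. The left side of (A.4) is at least $P(Y\le x,\,Y'>x+2)$, since $c_N\ge1$ on that event. The right side is at most $B(x)\bar F(x)$. Thus
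$$F(x)\bar F(x+2)\le B(x)\bar F(x).$$
It follows that $\bar F(x+2)\le\bar F(x)/2$ beyond a point that does not depend on $N$. The lower tail is symmetric.

The laws $\mu_N$ therefore have uniformly exponential tails. Any weak limit point has mean $m$ and residue $\kappa$, and so is atomless. For continuous $\chi$ of compact support, the indicator in $c_N$ can be dropped from (A.4) once $N$ is large. Passing to the limit gives (A.3), which proves existence.

**Step 3: profiles.** Let $K$ be the 2-periodic extension of $\kappa$ to $\mathbb R$. From now on, "a.e." refers to $K$. A law with residue $\kappa$ has the form $\pi\,dK$, with $\sum_{k\in\mathbb Z}\pi(y+2k)=1$. Define its *profile* by
$$u(y)=\sum_{k\ge0}\pi(y+2k).$$
Then
$$\pi(y)=u(y)-u(y+2),\qquad \bar F(x)=\int_x^{x+2}u\,dK. \tag{A.5}$$
Subscripts will indicate the profile. Since $K$ is periodic, we may discard a null set so that any a.e. statement holds on entire *fibres* $y+2\mathbb Z$.

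We use four elementary facts.

(a) The means of two laws differ by $2\int(v-u)\,dK$.

(b) If $u\le v$, then $\bar F_u\le\bar F_v$, $B_u\le B_v$ and $A_u\ge A_v$. If also $B_u(x)=B_v(x)$, then $\bar F_u(x)=\bar F_v(x)$. For $p>1$, this follows from $B(x)=(p-1)\int_x^\infty(z-x)^{p-2}\bar F(z)\,dz$ and continuity.

(c) The maximum and minimum of two profiles $u,v$ are profiles. Their densities are at most $\pi_u+\pi_v$, so finiteness of moments is preserved.

(d) If the law is carried by $(-\infty,x]$, then $u=0$ a.e. on $(x,\infty)$. If it is carried by $[x,\infty)$, then $u=1$ a.e. on $(-\infty,x+2)$.

Define
$$J_u(y)=B_u(y-1)\pi_u(y-2)-A_u(y-1)\pi_u(y).$$
By Lemma 1, the law is $p$-coincident exactly when $J_u=0$ a.e. We then call $u$ a *solution*. For every profile with a finite $(p-1)$th moment,
$$\int J_u\,dK=EB(Y+1)-EA(Y-1)=0, \tag{A.6}$$
because both expectations equal $E(D-1)_+^{p-1}$.

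Suppose $u\le v$, put $w=v-u$, and let $w(y)=0$. Then, with $A$ and $B$ evaluated at $y-1$,
$$J_v(y)-J_u(y)=(B_v-B_u)\pi_u(y-2)+(A_u-A_v)\pi_u(y)+B_vw(y-2)+A_vw(y+2). \tag{A.7}$$
All four terms are non-negative.

**Step 4: the maximum and minimum of two solutions are solutions.** At each point, $u\vee u'$ equals $u$ or $u'$. So (A.7) gives $J_{u\vee u'}\ge0$ a.e., and (A.6) forces equality. In the same way $J_{u\wedge u'}\le0$, with equality by (A.6).

**Step 5: the fibres of a solution.** Suppose $\pi(y-2)>0=\pi(y)$. Then $J_u(y)=0$ gives $B(y-1)=0$. Conversely, if $B(y-1)=0$, the equations at $y,y+2,\dots$ force $\pi$ to vanish at all those points. Symmetric statements hold on the left.

So $\pi$ is positive on a run of consecutive points of each fibre, and for a.e. $y$,
$$\begin{gathered}u(y)=0\iff B(y-1)=0,\qquad u(y)=1\iff A(y-1)=0,\\ 0<u(y)<1\ \Longrightarrow\ \pi(y-2)\pi(y)>0.\end{gathered} \tag{A.8}$$

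**Step 6: strict comparison.** Let $u\le v$ be distinct solutions. We claim that a.e. on $\{u=v\}$ their common value is 0 or 1.

Otherwise there is a point $y$, on a fibre that has not been discarded, with $0<u(y)=v(y)<1$. All terms in (A.7) vanish at $y$. By (A.8), this gives $w(y\pm2)=0$ and $B_u(y-1)=B_v(y-1)$. By (b) and (A.5), $w=0$ a.e. on $(y-1,y+1)$.

If $u(y+2)>0$, repeat the argument at $y+2$. If $u(y+2)=v(y+2)=0$, then by (A.8) both laws are carried by $(-\infty,y+1]$. In that case (d) gives $w=0$ a.e. on $(y+1,\infty)$.

Similarly, if $u(y-2)<1$, repeat the argument at $y-2$. If $u(y-2)=v(y-2)=1$, both laws are carried by $[y-3,\infty)$, and (d) gives $w=0$ a.e. on $(-\infty,y-1)$.

Thus $w=0$ a.e., a contradiction.

**Step 7: uniqueness.** Suppose that two solutions satisfy neither $u\le u'$ nor $u'\le u$ a.e. By Step 4, $(u,u\vee u')$ and $(u\wedge u',u')$ are ordered pairs of distinct solutions. Both pairs agree on $\{u>u'\}$, which has positive measure. By Step 6, $u(y)=1$ and $u'(y)=0$ at almost every point $y$ of this set.

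Fix such a $y$. By (A.8), the first law is carried by $[y-1,\infty)$ and the second by $(-\infty,y-1]$. Then (d) gives $u\ge u'$ a.e., a contradiction.

Any two solutions are therefore ordered. Facts (a) and (b) give uniqueness and stochastic monotonicity in $m$.

**Step 8: full support.** Let $\kappa$ have full support. If the law had a finite upper endpoint $r$, then (d) and (A.8) would give $K(r,r+1)=0$. A finite lower endpoint is excluded in the same way.

So $\rho$ is positive, continuous and non-increasing, with limits $\infty$ at $-\infty$ and $0$ at $+\infty$. The relations
$$\pi(y+1)=\rho(y)\pi(y-1),\qquad \sum_k\pi(y+2k)=1 \tag{A.9}$$
determine $\pi$ through a locally uniformly convergent series. This version of $\pi$ is positive and continuous. ∎

### Proof of Theorem 1(ii)

We have $H(t)=EA(Y-t)=EB(Y+t)$. So $\chi=1$ in (A.2) gives $H(h_1)=H(h_2)$.

Under this condition, $H(\delta)$ has the same value, since $H$ is monotone. Monotonicity of $A$ and $B$ then gives $A(Y-h_2)=A(Y-\delta)$ and $B(Y+h_1)=B(Y+\delta)$ almost surely. Hence (A.2) is the same identity for the two windows.

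Let $d\le\infty$ be the diameter of the support. If $p>1$ or the support is an interval, then $H$ is positive and strictly decreasing on $[0,d)$, and zero from $d$ onwards. So $H(h_1)=H(h_2)$ forces $d\le\min(h_1,h_2)$. Conversely, for such $d$, the risk $R_\tau$ vanishes on the convex hull of the support, which contains every $L_p$-quantile. ∎

### Proof of Theorem 2

Part (i) was proved after Lemma 2. For (ii) and (iii), take $\delta=1$ and use the version of $\pi$ from Step 8. By (A.9),
$$\frac{u(y)}{1-u(y)}=\frac{\rho(y-1)+\rho(y-1)\rho(y+1)+\cdots}{1+\rho(y-3)^{-1}+\{\rho(y-3)\rho(y-5)\}^{-1}+\cdots}.$$
So $u$ is non-increasing on $\mathbb R$. Also $\pi(y)\ge u(y)/2$ for large $y$, since $\rho\to0$.

Put $\omega(\epsilon)=\min_xK(x,x+\epsilon)>0$. For $0<\epsilon\le1/4$ and large $y$, we have $A(y)\le Cy^{p-1}$ and
$$B(y)\ge\epsilon^{p-1}\bar F(y+\epsilon)\ge\epsilon^{p-1}\omega(\epsilon)\,u(y+2\epsilon).$$
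Moreover $u(y+1)\ge\pi(y+1)\ge\rho(y)u(y-1)/2$. With $\ell=-\log u$ and $\gamma(\epsilon)=-\log\{\epsilon^{p-1}\omega(\epsilon)\}$, it follows that
$$\ell(y+1)\le\ell(y+2\epsilon)+\ell(y-1)+C\log y+\gamma(\epsilon). \tag{A.10}$$

Choose $\epsilon_n\le1/4$ decreasing to zero so slowly that $\gamma(\epsilon_n)=O(n)$. Take $y_0$ large and set $y_{n+1}=y_n+1-2\epsilon_n$. Apply (A.10) with $y=y_{n+1}-1$ and $\epsilon=\epsilon_n$. Since $y_{n+1}-2\le y_{n-1}$,
$$\ell(y_{n+1})\le\ell(y_n)+\ell(y_{n-1})+Cn,\qquad n\ge1 .$$
Hence $\ell(y_n)=O(\phi^n)$.

Now $y_n=n+o(n)$, and $\bar F(x)\ge u(x+2)$ by (A.5). Together with (i), this proves (ii).

Under the hypothesis of (iii), $\omega(\epsilon)\ge c\epsilon$. We may then take $\epsilon_n=2^{-n-2}$, so that $y_n=n+O(1)$. This proves (iii). ∎

### Proof of Theorem 3(i) and (ii)

We may assume $\bar F>0$ everywhere. All levels below are close to 1.

**Step 1: the modile curve.** The largest modile is non-decreasing in the level. Indeed, if $\sigma<\tau$ and $\nu_\tau<\nu_\sigma$, then (A.1) gives
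$$R_\tau(\nu_\sigma)-R_\tau(\nu_\tau)\le R_\sigma(\nu_\sigma)-R_\sigma(\nu_\tau)\le0,$$
which contradicts the maximality of $\nu_\tau$.

Since $R$ is jointly continuous, the one-sided limits $\nu_{\tau-}$ and $\nu_{\tau+}$ are $\tau$th modiles. In particular $\nu_{\tau+}=\nu_\tau$. By (5.1), $\nu_\tau\to\infty$ as $\tau\to1$.

For large $x$, put $\tau=\inf\{\sigma:\nu_\sigma>x\}$, $a=a(x)=\nu_{\tau-}$ and $b=b(x)=\nu_\tau$. Then $a\le x\le b$, and $a(x)$ increases to infinity. Conservativeness gives $(1-\tau)/\tau\le\rho(b)$. So (5.1), applied at $a$, yields
$$\bar F(x+h_2)\le\bar F(a+h_2)\le\rho(b)\bar F(a-h_1)\le\rho(x)\bar F(a-h_1). \tag{A.11}$$
If $\nu_\tau$ is continuous, then $a=x$, and Lemma 2 proves (ii).

**Step 2: $B(x)\le C\bar F(x)$ for large $x$.** This is trivial for $p=1$, so let $s=p-1>0$. For large arguments, $A(b)\ge cb^s$, and $\bar F(a-h_1)\le Ca^{-s}$ by Markov's inequality. Apply (A.11) at each $z\ge x$ and use $B(b(z))\le B(x)$. This gives
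$$B(x+h_2)=\int_x^\infty s(z-x)^{s-1}\bar F(z+h_2)\,dz\le CB(x)\int_x^\infty\frac{s(z-x)^{s-1}}{a(z)^sb(z)^s}\,dz .$$
The part of the last integral over $z\le2x$ is at most $a(x)^{-s}$.

For $z>2x$ we use $(z-x)^{s-1}\le2z^{s-1}$. Over a jump interval $(a,b)$ of the modile curve, the functions $sz^{s-1}(ab)^{-s}$ and $sz^{-s-1}$ have the same integral, namely $a^{-s}-b^{-s}$. Outside the jump intervals they agree Lebesgue-almost everywhere, since there $a(z)=b(z)=z$. So this part is at most
$$2\int_{a(x)}^\infty sz^{-s-1}\,dz=2a(x)^{-s}.$$

Therefore $B(x+h_2)=o\{B(x)\}$. Splitting at $Y=x+2h_2$ gives
$$B(x)\le(2h_2)^s\bar F(x)+2^sB(x+h_2),$$
and the claim follows.

**Step 3: the jumps are short.** By Step 2 and (A.11), for large $x$,
$$\bar F(a+h_2)\le C\bar F(x)\bar F(a-h_1)<\bar F(x).$$
Hence $a>x-h_2$. Now (A.11) gives $\bar F(x+h_2)\le\rho(x)\bar F(x-h)$, and Lemma 2 proves (i). ∎

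### Proof of Theorem 3(iii)

**The bound in (ii).** The log-gamma variable of Section 5 has density $f(x)\propto\exp(k\lambda x-e^{\lambda x})$, and $-\log\bar F(x)\sim e^{\lambda x}$. With $\eta=e^{\lambda h_2}-e^{-\lambda h_1}$,
$$r(x):=\frac{f(x+h_2)}{f(x-h_1)}=e^{k\lambda h}\exp(-\eta e^{\lambda x}).$$
This function decreases strictly to zero, and $R_\tau'(x)=f(x-h_1)\{1-\tau-\tau r(x)\}$. So for $\tau$ near 1 the modile is the unique root of $r=(1-\tau)/\tau$, and it is continuous in $\tau$. Conservativeness means that $r(x)\le\rho(x)$ for all large $x$.

For large $x$ and $0\le t\le e^{-\lambda x}$, we have $f(x+t)\ge cf(x)$. Thus $B(x)\ge ce^{-p\lambda x}f(x)$, and
$$\rho(x)\ge cx^{1-p}e^{(k-p)\lambda x}\exp(-e^{\lambda x}).$$
Since $k>p$, this eventually exceeds $r(x)$ whenever $\eta\ge1$, that is, whenever $\lambda\ge\lambda(h_1)$. The value $\lambda=\lambda(h_1)$ attains the bound in (ii). Smaller values are not $p$-conservative, by (ii).

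**The bound in (i).** Take $h_1=h_2=1$. For $n\ge1$, spread a mass
$$m_n\propto e^{pn}\exp(-\psi^n)$$
uniformly over $I_n=[n+2^{-n-2},\,n+2^{-n}]$. Then $\bar F(x)\ge m_{\lceil x\rceil}\ge\exp(-C\psi^x)$ for large $x$.

Put $a_n=n-1+2^{-n}$, and let $n\ge4$. The window $[a_n-1,a_n+1]$ runs exactly from the left end of $I_{n-2}$ to the right end of $I_n$. As $\theta$ moves from $a_n$ to $a_{n+1}$, the window first loses $I_{n-2}$ and later gains $I_{n+1}$. So on $[a_n,a_{n+1}]$ the risk $R_\tau$ strictly increases, stays constant, and then strictly decreases.

Fix $\tau>1/2$. For large $n$,
$$R_\tau(a_n)-(1-\tau)=\tau\sum_{j>n}m_j-(1-\tau)\sum_{j\ge n-2}m_j<0 .$$
The limits of $R_\tau$ at $\pm\infty$ are at least $1-\tau$, so a modile exists. By (5.1), all modiles tend to infinity as $\tau\to1$. For $\tau$ near 1, each modile is therefore some $a_n$ with $n$ large.

For such a modile,
$$0\ge R_\tau(a_n)-R_\tau(a_{n-1})=(1-\tau)m_{n-3}-\tau m_n .$$
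Since $\psi^n-\psi^{n-3}=\psi^{n-1}$, this gives
$$\frac{1-\tau}{\tau}\le\frac{m_n}{m_{n-3}}=e^{3p}\exp(-\psi^{n-1}).$$

On the other hand, the top third of $I_{n-1}$ lies at least $2^{-n-1}$ above $a_n$, and $A(a_n)\le n^{p-1}$. Hence
$$\rho(a_n)\ge\tfrac13\,m_{n-1}(n2^{n+1})^{1-p}\ge c\,e^{pn}(n2^n)^{1-p}\exp(-\psi^{n-1}).$$
For large $n$ this exceeds $(1-\tau)/\tau$. So $T(a_n)\le\tau$, and $F$ is $p$-conservative. ∎

### Proof of Theorem 4

Take $\delta=1$. Norms and integrals are with respect to $K$. In terms of profiles, (4.1) is the map
$$Su(y)=u(y)+J_u(y)=\bar F_u(y-1)\,u(y-2)+F_u(y-1)\,u(y+2).$$
For two profiles $u,v$ with $w=v-u$, (A.5) gives
$$(Sv-Su)(y)=\bar F_v(y-1)w(y-2)+F_v(y-1)w(y+2)+\{u(y-2)-u(y+2)\}\int_{y-1}^{y+1}w\,dK. \tag{A.12}$$
So $S$ preserves order. By (A.6), it also preserves $\int w$ when both means are finite. As in Crandall and Tartar (1980), it follows that
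$$\|(Sv-Su)_+\|_1\le\int\{S(u\vee v)-Su\}=\|(v-u)_+\|_1. \tag{A.13}$$

Let $u_n$ be the profile of $Y_n$, and let $u^*$ be that of $F_{\kappa,m}$. By (A.13), $d_n=\|u_n-u^*\|_1$ decreases to a limit $d$. The means agree, so each of $(u_n-u^*)_\pm$ has integral $d_n/2$. Suppose that $d>0$.

**No mass escapes.** The shifts $u_j^*(y)=u^*(y-2j)$ are also fixed points of $S$. By (A.13) and dominated convergence,
$$\sup_n\|(u_n-u_j^*)_+\|_1\le\|(u_0-u_j^*)_+\|_1\to0\qquad(j\to\infty).$$
For $j\ge0$ we have $(u_n-u^*)_+\le(u_n-u_j^*)_++(u_j^*-u^*)$, and the last term is integrable. Negative $j$ handle the negative parts in the same way. So there is an integer $N$ with
$$\int_{-N}^N(u_n-u^*)_\pm\,dK\ge d/4\qquad\text{for all }n.$$

**Both parts spread.** Define
$$\mathcal Lw(y)=\{u^*(y-2)-u^*(y+2)\}\int_{y-1}^{y+1}w\,dK .$$
The factor in braces is positive and continuous, by Step 8 of the proof of Theorem 1(i).

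Divide $[-N,N]$ into $k=4N$ cells of length $1/2$. Each cell has positive $K$-measure. For $w\ge0$, the value of $\mathcal Lw$ on a cell is at least a positive constant times the integral of $w$ over that cell or over either neighbour. Hence
$$\mathcal L^kw\ge c\int_{-N}^Nw\,dK\qquad\text{on }[-N,N].$$

Put $V=S^k(u_n\vee u^*)-u^*$ and $W=u^*-S^k(u_n\wedge u^*)$. By (A.12),
$$V\ge\mathcal L^k(u_n-u^*)_+,\qquad W\ge\mathcal L^k(u_n-u^*)_- .$$
So $\min(V,W)\ge cd/4$ on $[-N,N]$.

Also $-W\le u_{n+k}-u^*\le V$ and $\int(V+W)=d_n$. Therefore
$$d_{n+k}\le\int\max(V,W)=d_n-\int\min(V,W)\le d_n-\tfrac14cd\,K[-N,N].$$
This cannot hold for every $n$, so $d=0$.

Finally, (A.5) gives $\|\pi_{u_n}-\pi_{u^*}\|_1\le2d_n\to0$, which is convergence in total variation. ∎

## References

Abdous, B., Rémillard, B., 1995. Relating quantiles and expectiles under weighted-symmetry. *Ann. Inst. Statist. Math.* 47, 371–384.

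Addario-Berry, L., Beckman, E., Lin, J., 2021. Asymmetric cooperative motion in one dimension. arXiv:2104.03369.

Bellini, F., Klar, B., Müller, A., Rosazza Gianin, E., 2014. Generalized quantiles as risk measures. *Insurance Math. Econom.* 54, 41–48.

Bernardi, M., Bignozzi, V., Petrella, L., 2016. On the $L_p$-quantiles for the Student $t$ distribution. arXiv:1605.07947.

Chen, Z., 1996. Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. *Statist. Probab. Lett.* 29, 107–115.

Chernoff, H., 1964. Estimation of the mode. *Ann. Inst. Statist. Math.* 16, 31–41.

Crandall, M.G., Tartar, L., 1980. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78, 385–390.

Jennings, G., 1974. Discrete shocks. *Comm. Pure Appl. Math.* 27, 25–37.

Koenker, R., 1992, 1993. When are expectiles percentiles? *Econometric Theory* 8, 423–424 (problem); 9, 526–527 (solution).

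Koenker, R., Bassett, G., 1978. Regression quantiles. *Econometrica* 46, 33–50.

Newey, W.K., Powell, J.L., 1987. Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

Osher, S., Ralston, J., 1982. $L^1$ stability of travelling waves with applications to convective porous media flow. *Comm. Pure Appl. Math.* 35, 737–749.

Stolyar, A.L., 2022. A particle system with mean-field interaction: large-scale limit of stationary distributions. arXiv:2206.01827.

Vöcking, B., 2003. How asymmetry helps load balancing. *J. ACM* 50, 568–589.

Yu, K., Jiang, R., Ng, C.T., 2023. Modile as a conservative tail risk measurer: the solution of an optimisation problem with 0-1 loss function. arXiv:2306.12117.

Zou, H., 2014. Generalizing Koenker's distribution. *J. Statist. Plann. Inference* 148, 123–127.
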